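# Computable Bounds That Follow the True Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and McAllester made the shell decomposition bound computable from the training sample, with the aim of obtaining guarantees that predict actual generalization error. Their bound is not asymptotically exact. We give a bound for the Gibbs learner that is computed from histograms of training errors on subsamples and holds for every data distribution. For arbitrary finite classes, with a target drawn from the prior, it converges to the true error wherever the learning curve does not jump. It also follows the learning curves of all but an exponentially small fraction of individual targets. We then show that exceptional targets are unavoidable. Every bound valid at confidence $1-1/m$ reports at least $1-\epsilon$ on some problem in which all hypotheses have error at most $\epsilon$. For the worst noiseless target the cost of computability, in KL-divergence form, is a factor of order $\ln(1/\delta)/\ln\ln(1/\delta)$, and our bound attains this order.

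**Keywords:** Sample complexity, true error bounds, shell bounds, Gibbs learning, phase transitions

## 1. Introduction

We study the Gibbs learner on an arbitrary finite class. In the noiseless case it selects a random hypothesis with no training errors. We give an upper bound on the true error of this hypothesis that uses only the training sample and is valid for all distributions. When the labels come from a typical member of the class, the bound is asymptotically equal to the true error. No assumption is made on the size of the class or on the dependence between hypotheses.

The noiseless bound is simple to describe. Count the hypotheses consistent with the sample, delete $k$ examples, and count again. Let $F_k$ be the ratio of the first count to the second, averaged over all deletions. The bound is $1-(\delta F_k)^{1/k}$. Consider parity functions on $d$ uniform bits. With fewer than $d$ examples each deletion typically doubles the count, and the bound is near $1/2$. With well over $d+k$ examples a deletion typically changes nothing, and the bound is near $0$. Both values are correct.

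The shell decomposition of Haussler, Kearns, Seung and Tishby [12] explains such transitions through the histogram of true errors, which is unknown. Langford and McAllester [14] showed that the histogram of training errors can be used instead. Two kinds of slack remain. The training histogram is a smeared copy of the true one, and the union bound is loose when hypotheses are dependent. Their paper closes with the goal of bounds that predict the actual error, including its phase transitions. We give a positive and a negative answer.

The positive answer is Theorem 3.2. For every class, and for a target drawn from the prior, the expected value of our bound is essentially the true learning curve at a slightly smaller sample size. Label noise is allowed, and confidence enters through an additive term. A similar statement holds for each target outside a set of exponentially small prior mass.

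The negative answer is Theorem 5.1. No function of the sample can handle the remaining targets. In the asymptotic regime of [14], the uncomputable shell bound can be $\epsilon$ while a valid computable bound is forced up to $1-\epsilon$. Section 6 determines the order of this loss.

Our bound has several ancestors. At $k=m$ it is a PAC-Bayesian bound in terms of the prior mass of well-fitting hypotheses [17, 5, 16]. With a single fixed deletion it is a PAC-Bayesian bound whose prior is learned from part of the sample [1]. That version measures log loss, which controls the error without being equal to it [11]. Averaging over deletions before taking the root is what makes exactness possible. The validity proof is a weighted form of the deletion argument for stable compression schemes [9, 4]. The closest positive results are those of Campi and Garatti [4, 6]. Their bounds converge to the risk for deterministic compression schemes under structural conditions, such as non-associativity, that we do not need.

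There are also earlier impossibility results. Bartlett, Mendelson and Philips [3] show that the error of an empirical minimizer cannot always be recovered from the set of loss vectors on the sample. Gastpar, Nachum, Shafer and Weinberger [7] show that the error of an interpolating learner on $2^m+1$ nearly orthogonal hypotheses cannot be estimated. There $m$ is exactly the sample size at which the wrong hypotheses die out. In our lower bounds the error is small at every sample size, and the bound may use the entire class and sample.

## 2. Mathematical Preliminaries

Let $\mathcal H$ be a finite class of functions from $\mathcal X$ to $\{0,1\}$. Let $S=(z_1,\dots,z_m)$ consist of independent examples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$. We write $e(h)$ for the true error of $h$, $K_h(S)$ for its number of mistakes on $S$, and $\hat e(h)=K_h(S)/m$. Throughout, $L=\ln(1/\delta)$. As in [14], "computable" means determined by the sample, and says nothing about running time.

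Let $D(p\|q)$ be the KL-divergence between coins of bias $p$ and $q$, so that $D(0\|q)=\ln\frac1{1-q}$. The uncomputable bound of [14] states that, with probability at least $1-\delta$, every $h$ satisfies

$$e(h)\le\sup\Big\{q:\ D(\hat e(h)\|q)\le\frac{s(q)+\ln(2m/\delta)}m\Big\}.\tag{1}$$

Here $s(q)$ is the logarithm of the number of hypotheses whose true error lies in the shell of width $1/m$ containing $q$. It is zero for an empty shell.

Fix a prior $\pi$ of full support and a parameter $\tau\in[0,1)$. With $0^0=1$, define

$$Z(S)=\sum_h\pi(h)\tau^{K_h(S)},\qquad G(h\mid S)=\frac{\pi(h)\tau^{K_h(S)}}{Z(S)}.$$

The number $Z(S)$ depends only on the $\pi$-weighted histogram of training errors. The *Gibbs learner* draws $h$ from $G(\cdot\mid S)$. If $Z(S)=0$, its output is arbitrary.

Validity will always be required for all $\mathcal D$. Tightness will be measured on the following distributions. Fix any input distribution $\mu$ and put $\eta=\tau/(1+\tau)$. For a *target* $t\in\mathcal H$, draw $x$ from $\mu$ and let $y$ be $t(x)$, flipped with probability $\eta$. The noiseless case is $\tau=0$. We write $E_t$ for expectation under target $t$, and $E_\pi=\sum_t\pi(t)E_t$. The *learning curve* $\bar e_t(j)$ is the expected true error of the Gibbs hypothesis on $j$ examples, and $\bar e(j)=\sum_t\pi(t)\bar e_t(j)$.

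We use three standard inequalities. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker). KL-divergence is at most $\chi^2$-divergence. For independent bits, the probability of an intersection of decreasing events is at least the product of their probabilities (Harris [10]).

## 3. The Upper Bound

For $I\subseteq[m]$ let $S_I$ be the examples indexed by $I$, and let $S_{-I}$ be the others. Put $R_I=Z(S)/Z(S_{-I})$, with $R_I=0$ if $Z(S)=0$. Then $0\le R_I\le1$. For $1\le k\le m$ define

$$F_k=\binom mk^{-1}\sum_{|I|=k}R_I,\qquad B_k=\min\Big\{1,\ \frac{1-(\delta F_k)^{1/k}}{1-\tau}\Big\}.\tag{2}$$

**Lemma 3.1** *The quantity $B_k$ bounds the error of the Gibbs hypothesis under every distribution. More precisely, for every $\mathcal D$ and every $x\ge0$,*

$$\Pr\big(e(h)>B_k+x\big)\le\delta\exp(-(1-\tau)kx),$$

*where the probability is over $S$ and $h$.*

**Proof** If $Z(S)=0$ then $B_k=1$, so we restrict all expectations to the event $Z(S)>0$. Let $a(h)=1-(1-\tau)e(h)$, which is the mean of $\tau^{K_h}$ on one example. A hypothesis with $a(h)=0$ is almost surely not drawn. For $|I|=k$ we have

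$$G(h\mid S)\,R_I=G(h\mid S_{-I})\,\tau^{K_h(S_I)}.$$

The last factor is independent of $S_{-I}$ and has mean $a(h)^k$. Dividing by $a(h)^k$, summing over $h$ and averaging over $I$ gives $E[F_k/a(h)^k]\le1$.

If $e(h)>B_k+x$, then

$$a(h)<(\delta F_k)^{1/k}-(1-\tau)x\le(\delta F_k)^{1/k}\exp(-(1-\tau)x).$$

Markov's inequality finishes the proof. ■

Replacing $\delta$ by $\delta/m$ allows $k$ to be chosen after seeing the sample. Our main result compares $B_k$ with the actual learning curve.

**Theorem 3.2** *For every class, prior and input distribution, $B_k$ follows the learning curve. More precisely, let $1\le k<n\le m$.*

*(a) For a target drawn from the prior,*

$$E_\pi B_k\le\frac{n+k}{n-k}\,\bar e(m-n)+\frac L{(1-\tau)k}.$$

*(b) Let $2n\le m$ and $\Delta>0$. For all targets $t$ outside a set of prior mass less than $\exp(-\Delta)$,*

$$E_tB_k\le\frac{n+k}{n-k}\cdot\frac1n\sum_{j=n}^{2n-1}\bar e_t(m-j)+\frac1{1-\tau}\Big(\frac{L+2\Delta+2}k+\sqrt{\frac\Delta{2n}}\Big).$$

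The bound itself does not depend on $n$. When $L\ll k\ll n\ll m$, the leading factor tends to one and the additive term in (a) vanishes. In (b), take $n\approx\gamma m$, $k\approx\gamma^2m$ and $L\le\Delta=\gamma^3m$, with $\gamma$ small and $\tau$ fixed. Outside a set of targets of mass $\exp(-\gamma^3m)$, the expected bound then exceeds the recent average of the target's own learning curve by $O(\gamma)$.

The rest of this section proves Theorem 3.2. Let $A$ be the first $m-n$ examples and let $C$ be the set of the last $n$ indices. For $i\in C$ and $I\subseteq C$ define

$$p(z)=\frac{Z(A,z)}{Z(A)},\qquad p_i=p(z_i),\qquad P_I=\prod_{i\in I}p_i.$$

Thus $P_I$ is a product approximation to $R_I$, formed from $A$. We will not need it to be accurate. Since $1-p(z)$ is $1-\tau$ times the probability that the Gibbs hypothesis on $A$ errs on $z$,

$$E_t\,p_i=1-(1-\tau)\,\bar e_t(m-n).\tag{3}$$

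Write $\operatorname{Av}$ for the average over $k$-subsets $I$ of $C$. Under any target we have $R_I>0$ almost surely, so we may define

$$Y=\operatorname{Av}\frac{P_I^2}{R_I}.$$

**Lemma 3.3** *For every target $t$,*

$$E_tB_k\le\frac{n+k}{n-k}\,\bar e_t(m-n)+\frac1{1-\tau}\Big(\frac Lk+E_tY^{1/k}-E_tp_i\Big).$$

**Proof** Let $F'=\operatorname{Av}R_I$. The Cauchy–Schwarz inequality gives $(\operatorname{Av}P_I)^2\le F'Y$. Comparing arithmetic and geometric means, we get

$$F'^{\,1/k}+Y^{1/k}\ge2(F'Y)^{1/(2k)}\ge2(\operatorname{Av}P_I)^{1/k}.$$

Let $u=\sum_{i\in C}(1-p_i)$, and draw the elements of $I$ one at a time. Whatever has been drawn so far, the next value of $1-p_i$ has conditional mean at most $u/(n-k)$. Hence $(\operatorname{Av}P_I)^{1/k}\ge1-u/(n-k)$.

Now $F_k$ is the average of $F'$ over all permutations of the sample. By concavity, $E_tF_k^{1/k}\ge E_tF'^{\,1/k}$. Put $w=1-E_tp_i$, so that $E_tu=nw$. We obtain

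$$1-E_tF_k^{1/k}\le\frac{2n}{n-k}\,w-1+E_tY^{1/k}=\frac{n+k}{n-k}\,w+E_tY^{1/k}-E_tp_i.$$

Since $F_k\le1$, we also have $(1-\tau)B_k\le1-F_k^{1/k}+L/k$. The lemma follows from (3). ■

The next lemma uses the fact that, for a random target, $R_I$ is proportional to the conditional probability of the deleted labels.

**Lemma 3.4** *Let $v=E_\pi[p_i\mid A]$. Then $0<v\le1$ and $E_\pi[Y\mid A]\le v^k$.*

**Proof** Under $E_\pi$, the labels of $S$ have probability $(1-\eta)^mZ(S)$ given the inputs. So the labels in $I$ have probability $(1-\eta)^kR_I$ given $S_{-I}$ and the inputs in $I$. This cancels the denominator:

$$E_\pi\Big[\frac{P_I^2}{R_I}\,\Big|\,S_{-I},\,(x_i)_{i\in I}\Big]\le\prod_{i\in I}\ \sum_{y\in\{0,1\}}(1-\eta)\,p(x_i,y)^2.$$

The inequality allows for labelings of probability zero. The inputs in $I$ are independent draws from $\mu$, independent of $S_{-I}$. Moreover $(1-\eta)p(x,y)$ is the conditional probability of the label $y$ given $A$ and $x$. So each factor has conditional mean $v$, which is positive and at most one. Averaging over $I$ proves the lemma. ■

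**Proof of Theorem 3.2** Lemma 3.4 and concavity give $E_\pi Y^{1/k}\le E_\pi v=E_\pi p_i$. Part (a) follows by averaging Lemma 3.3 over $t$.

For (b) we may assume $\Delta+1\le k$, since otherwise the right side exceeds one. Suppose that the set $\mathcal T$ of targets violating (b) has mass at least $\exp(-\Delta)$. Let $E_0$ denote expectation with the target drawn from $\pi(\cdot\mid\mathcal T)$. The law of $S$ under $E_0$ has density at most $\exp(\Delta)$ with respect to its law under $E_\pi$.

Put $V=Y/v^k$. Lemma 3.4 gives $E_0V\le\exp(\Delta)$. Since $v\le1$, we have $Y^{1/k}\le v+(1+V)^{1/k}-1$. By concavity,

$$E_0Y^{1/k}\le E_0v+(1+\exp(\Delta))^{1/k}-1\le E_0v+\frac{2(\Delta+1)}k.$$

Let $\gamma_j$ be the conditional KL-divergence of example $j+1$, given the first $j$ examples, of the law under $E_0$ relative to the law under $E_\pi$. The chain rule gives $\sum_{j<m}\gamma_j\le\Delta$. Since $0\le p\le1$, Pinsker's inequality and concavity give

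$$E_0v\le E_0p_i+\sqrt{\gamma_{m-n}/2}.$$

Insert these two estimates in Lemma 3.3, averaged over $\mathcal T$. Do the same with each of $n+1,\dots,2n-1$ in place of $n$, which only decreases the leading factor, and average the results. The square roots average to at most $\sqrt{\Delta/(2n)}$. So (b) holds on average over $\mathcal T$, a contradiction. ■

## 4. Asymptotic Analysis and Phase Transitions

A valid bound whose mean is close to the mean error must be close to the error itself. Integrating Lemma 3.1 over $x$ gives $E(e(h)-B_k)_+\le1/((1-\tau)k)$. Together with Theorem 3.2(a), this yields

$$E_\pi|B_k-e(h)|\le\frac{n+k}{n-k}\,\bar e(m-n)-\bar e(m)+\frac{L+2}{(1-\tau)k}.\tag{4}$$

Following [12, 14], we let the class grow with the sample. Fix $\tau$ and consider a sequence of classes, priors and input distributions indexed by $d$, with learning curves $\bar e^{(d)}$. Suppose that $\bar e^{(d)}(\lfloor\alpha d\rfloor)$ converges to $\mathcal E(\alpha)$ for $\alpha$ in an open interval. A phase transition is a discontinuity of $\mathcal E$.

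**Theorem 4.1** *Away from phase transitions the bound converges to the true error. More precisely, let $\mathcal E$ be continuous at $\alpha$ and let $m=\lfloor\alpha d\rfloor$. If $k\to\infty$, $k=o(m)$ and $L=o(k)$, then*

$$\lim_{d\to\infty}E_\pi|B_k-e(h)|=0.$$

**Proof** For $\alpha'<\alpha$ in the interval, take $n=m-\lfloor\alpha'd\rfloor$ in (4). The upper limit is at most $\mathcal E(\alpha')-\mathcal E(\alpha)$. Let $\alpha'$ increase to $\alpha$. ■

A suitable $k$ exists whenever $\ln(1/\delta)=o(m)$. The limit of the bound therefore jumps where the learning curve jumps, and by the same amount.

For example, consider perceptrons with weights in $\{-1,1\}^d$, Gaussian inputs, no noise and a uniform prior. All targets are equivalent by symmetry. The uncomputable shell bound of [12] drops to zero near $\alpha=1.45$. The true curve drops to zero near $\alpha=1.25$ [8, 2]. By Theorem 4.1, $B_k$ drops at the true location.

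There is also a rate that is uniform over classes and needs no limiting curve.

**Theorem 4.2** *Let $M$ be a positive integer with $\rho=\big(\frac{L+2}{(1-\tau)M}\big)^{1/3}\le\frac19$, and let $k=\lceil\rho^2M\rceil$. For every class, prior and input distribution, the average of $E_\pi|B_k-e(h)|$ over $m=M+1,\dots,2M$ is at most $9\rho$.*

**Proof** Take $n=k+\lceil\rho M\rceil$. Since $\rho^2M\ge1$, we have $k\le2\rho^2M$ and $n\le4\rho M\le M$. The right side of (4) is at most $\bar e(m-n)-\bar e(m)+4\rho+\rho$. The differences telescope, and their average is at most $n/M\le4\rho$. ■

## 5. Necessity of the Exceptional Targets

We now show that no computable bound follows the learning curve of every target. In this section and the next, $\tau=0$.

Call a function $b$ of the sample *$\delta$-valid* if, for every $\mathcal D$, the following event has probability at most $\delta$: exactly one hypothesis $h$ is consistent with $S$, and $e(h)>b(S)$. The function may depend on the class, the prior, $\delta$ and the parameter $\epsilon$ below. Every bound for the Gibbs learner is $\delta$-valid. So is every bound for a minimizer of training error, however ties are broken.

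**Theorem 5.1** *The uncomputable bound (1) cannot be matched by any computable bound. More precisely, for each $\epsilon\in(0,1/2]$ there is a constant $c$ such that, for all large $m$, some class with $\ln|\mathcal H|\le cm$ has the following property. For every $\delta\le(\ln m)^{-c}$ and every $\delta$-valid $b$, there are an input distribution and a target such that*

1. *every hypothesis in $\mathcal H$ has true error at most $\epsilon$;*
2. *with probability at least $0.9$, the target is the only consistent hypothesis and $b(S)\ge1-\epsilon$.*

Take $\delta=1/m$, which does not affect the limits of the bounds in [14]. Then (1) is at most $\epsilon+o(1)$ for the consistent hypothesis, while $b(S)\ge1-\epsilon$. Under the uniform prior the target has mass at least $\exp(-cm)$. So the exceptional set in Theorem 3.2(b) cannot be made smaller than exponentially small, whatever bound is used.

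We use the class from [14, Theorem 5.4]. Inputs are $N$-bit strings and each hypothesis reads one bit. The label is a fair coin, and the input is the label added modulo two to an independent vector of error bits. A sample is then equivalent to its labels together with the *error set* $T\subseteq[m]$ of each hypothesis.

The first $g$ hypotheses are called *guards*. They err independently, at specified rates. A set is *covered* if it contains the error set of some guard. Let $\mathcal G_r$ be the event that the empty set is not covered and every set of size $r$ is covered.

The other $M$ hypotheses are *candidates*, and each is of one of two kinds. A *shadow* of a guard errs whenever that guard errs, and otherwise errs independently with probability $\epsilon/2$. A *free* candidate with odds $\theta$ errs independently with probability $\theta/(1+\theta)$.

The plan is to hide many bad free candidates. Shadows conceal those whose error sets are covered. The few remaining error sets are concealed by matching moments, a device from nonparametric lower bounds [15].

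**Lemma 5.2** *Let $0<\epsilon\le1/2\le q<1$, $\Theta=q/(1-q)$ and $1\le r\le m$. Suppose that $\Pr(\mathcal G_r)\ge0.95$ and*

$$\delta\le10^{-4}\Big(\frac\epsilon{6\Theta}\Big)^r.\tag{5}$$

*Put $Q=(1+\Theta)^m$ and $M=4g\lceil Q^2(4/\epsilon)^m\rceil$. For every $\delta$-valid $b$, the candidates can be specified so that one has error zero, each of the others is a shadow or has error at most $\epsilon$, and the following holds. With probability at least $0.9$, the candidate of error zero is the only consistent hypothesis and $b(S)\ge q$.*

**Proof** Let $\theta_i=i\epsilon/r$ for $0\le i\le r$, and let $c_i=\prod_{l\ne i}(\Theta-\theta_l)/(\theta_i-\theta_l)$. Lagrange interpolation gives $\sum_ic_i\theta_i^j=\Theta^j$ for $0\le j\le r$. Also

$$\sum_i|c_i|\le\sum_i\frac{(\Theta r/\epsilon)^r}{i!\,(r-i)!}=\frac{(2\Theta r/\epsilon)^r}{r!}\le\Big(\frac{6\Theta}\epsilon\Big)^r.$$

Put $\kappa=0.01\,(\epsilon/(6\Theta))^r$. Let $\nu_0$ be the measure with mass $\kappa\max(c_i,0)$ at each $\theta_i$. Let $\nu_1$ have mass $\kappa\max(-c_i,0)$ at each $\theta_i$ and mass $\kappa$ at $\Theta$. These measures have equal moments of orders $0,\dots,r$. Their common total mass is at most $0.01$.

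For $w\in\{0,1\}$, define a random candidate *of law $w$* as follows. It is free with odds $\theta$ with probability $(1+\theta)^m\nu_w(\{\theta\})/M$. These probabilities sum to some $\alpha_w\le0.01\,Q/M$. Otherwise it is a shadow of a uniformly chosen guard. Given the error sets of the guards, its error set has distribution

$$\lambda_w(T)=(1-\alpha_w)\,\sigma(T)+\frac1M\int\theta^{|T|}\,d\nu_w(\theta),$$

where $\sigma$ is the distribution for a shadow. We have $\sigma(T)=0$ if $T$ is not covered, and $\sigma(T)\ge(\epsilon/2)^m/g$ if it is.

Suppose that $\mathcal G_r$ holds. An uncovered $T$ has fewer than $r$ elements, so $\lambda_0(T)=\lambda_1(T)$. For a covered $T$ we have $|\lambda_0(T)-\lambda_1(T)|\le0.02\,Q/M$ and $\lambda_0(T)\ge(\epsilon/2)^m/(2g)$. Therefore

$$\chi^2(\lambda_1\|\lambda_0)\le2^m\Big(\frac{0.02\,Q}M\Big)^2\,2g\Big(\frac2\epsilon\Big)^m\le\frac{2\cdot10^{-4}}M.$$

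It follows that the $(M-1)$-fold products of $\lambda_0$ and $\lambda_1$ are within total variation distance $0.01$.

Now consider two experiments. In experiment 0, a uniformly chosen candidate has error zero and the others are independent of law 0. In experiment 1, all candidates are independent of law 1. In both, the candidates are specified before the sample is drawn. Each experiment is thus a mixture over data distributions.

Condition on the labels and on guard error sets satisfying $\mathcal G_r$. Consider candidate error sets $T_1,\dots,T_M$ of which exactly one, $T_J$, is empty. Their probability in experiment 0 is

$$\frac1M\prod_{l\ne J}\lambda_0(T_l).$$

In experiment 1, the probability that they occur and that candidate $J$ is free with odds $\Theta$ is

$$\frac\kappa M\prod_{l\ne J}\lambda_1(T_l).$$

In the latter case the only consistent hypothesis has true error $q$.

Let $\mathcal A$ be the event that $\mathcal G_r$ holds, exactly one candidate is consistent, and $b(S)<q$. Sum the two expressions over $\mathcal A$, using the total variation bound for each $J$. Validity in experiment 1 gives $\delta\ge\kappa(\Pr_0(\mathcal A)-0.01)$. By (5), $\Pr_0(\mathcal A)\le0.02$.

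On $\mathcal G_r$ we have $\lambda_0(\emptyset)\le0.01/M$, so experiment 0 produces a second consistent candidate with probability at most $0.01$. The event in the lemma therefore has probability at least $0.95-0.01-0.02$ in experiment 0. Some specification of the candidates does at least as well. Every specification in experiment 0 has the required form, because $\nu_0$ is supported in $[0,\epsilon]$. ■

**Proof of Theorem 5.1** Put $a=\epsilon/2$ and take $g=\lceil0.01(1-a)^{-m}\rceil$ guards of error $a$. The probability that some guard is consistent is at most $0.01+(1-a)^m$. A given set of size $r$ is uncovered with probability

$$\big(1-(1-a)^{m-r}\big)^g\le\exp\big(-0.01\exp(ar)\big).\tag{6}$$

Take $r=\lceil(2/a)\ln\ln m\rceil$. The probability that some set of size $r$ is uncovered is then at most $m^r\exp(-0.01\ln^2m)$, which tends to zero. So $\Pr(\mathcal G_r)\ge0.95$ for large $m$.

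Apply Lemma 5.2 with $q=1-\epsilon$, taking the candidate of error zero as the target. Shadows have error at most $2a=\epsilon$. For a sufficiently large $c$ depending on $\epsilon$, we have $\ln(g+M)\le cm$, and (5) holds whenever $\delta\le(\ln m)^{-c}$. ■

## 6. Optimality of (2) for the Worst Target

Suppose that the Gibbs hypothesis in fact has error at most $\epsilon$ with probability $1-\delta$. Someone who knew the distribution could then report $\epsilon$. We show that a computable bound loses a factor of order $L/\ln L$ against this report, in the divergence form used in (1).

**Theorem 6.1** *Let $L\ge10^4$, $0<\epsilon\le1/(100\sqrt L)$, $k=\lfloor\ln L/(4\epsilon)\rfloor$ and $m\ge4k$. Consider any class, prior, input distribution and target. Suppose that the Gibbs hypothesis on $m-k$ examples has error above $\epsilon$ with probability at most $\delta$. Then, with probability at least $0.9$,*

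$$D(0\|B_k)\le\frac{6\epsilon L}{\ln L}.$$

**Proof** Order the hypotheses by increasing $\xi_h/\pi(h)$, where the $\xi_h$ are independent standard exponential variables. The first consistent hypothesis in this order has the Gibbs distribution. Hence $R_I$ is the probability, over the order, that the first hypothesis consistent with $S_{-I}$ is consistent with $S$.

Let $f(S)$ be the first consistent hypothesis among those of error at most $\epsilon$. It exists because the target qualifies. Call $I$ *critical* if $f(S_{-I})\ne f(S)$. The empty set is not critical, and supersets of critical sets are critical.

If $I$ is a minimal critical set, then $f(S_{-I})$ errs on every example in $I$. Indeed, if it were correct on some $i\in I$, then $I\setminus\{i\}$ would be critical. Since $f(S_{-I})$ is independent of $S_I$, the set $I$ is minimal critical with probability at most $\epsilon^{|I|}$.

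Put $p=2k/m\le1/2$, and let $X$ be the sum of $p^{|I|}$ over the minimal critical sets. Then

$$EX\le(1+p\epsilon)^m\le\exp(2k\epsilon)\le\sqrt L.$$

Form a random set by including each index independently with probability $p$. By Harris's inequality, it is not critical with probability at least $\prod_I(1-p^{|I|})\ge\exp(-2X)$, the product being over minimal critical sets. By the Chernoff bound, it has fewer than $k$ elements with probability at most $\exp(-k/4)$. The fraction of sets of size $j$ that are not critical is nonincreasing in $j$. So at $j=k$ this fraction is at least $\exp(-2X)-\exp(-k/4)$.

Suppose that $I$ is not critical and that the first hypothesis consistent with $S_{-I}$ has error at most $\epsilon$. That hypothesis is then $f(S)$, and so is consistent with $S$. Let $\beta$ be the probability under $G(\cdot\mid S_{-I})$ of error above $\epsilon$, averaged over $|I|=k$. Averaging over the order and using convexity gives

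$$F_k\ge\exp(-2E[X\mid S])-\exp(-k/4)-\beta.$$

With probability at least $0.9$, we have both $E[X\mid S]\le20\sqrt L$ and $\beta\le20\delta$. The assumptions give $k\ge200\sqrt L$ and $L\ge100\sqrt L$. Hence $F_k\ge\frac12\exp(-40\sqrt L)\ge\exp(-0.41L)$. Finally, $k\ge0.99\ln L/(4\epsilon)$, so

$$D(0\|B_k)=\frac{L+\ln(1/F_k)}k\le\frac{1.41L}k\le\frac{6\epsilon L}{\ln L}.\qquad■$$

The matching lower bound holds for a fixed $\delta$ and arbitrarily large samples.

**Theorem 6.2** *Let $L\ge10^4$, $10\ln^2L/L\le\epsilon\le1/2$ and $m\ge5\ln L/\epsilon$. There are a class and a prior such that, for every $\delta$-valid $b$, some input distribution and target have the following properties. At every sample size, the Gibbs hypothesis has error above $\epsilon$ with probability at most $\delta$. At sample size $m$, with probability at least $0.9$,*

$$D(0\|b(S))\ge\frac{\epsilon L}{10\ln L}.$$

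**Proof** Put $a=\epsilon/2$, $r=\lceil4\ln L/\epsilon\rceil$ and $\gamma=\delta/(2m+12)$. We use two groups of guards. The first has $\lceil0.01(1-a)^{-m}\rceil$ guards of error $a$. The second has $g_2=\lfloor\frac\delta2\gamma^{-(m-r+1)}\rfloor$ guards of error $1-\gamma$.

Some guard is consistent with probability at most $0.01+(1-a)^m+\delta/2\le0.02$. Since $g_2\gamma^{m-r}\ge m+5$, some set of size $r$ is uncovered with probability at most $2^m\exp(-m-5)\le0.01$. So $\Pr(\mathcal G_r)\ge0.95$.

Define $q$ by $D(0\|q)=\epsilon L/(10\ln L)$. This value is at least $\ln L$, which is at least $\ln(6/\epsilon)$. Hence $q\ge1/2$, and

$$r\ln\frac{6\Theta}\epsilon\le\frac{4.1\ln L}\epsilon\cdot\frac{\epsilon L}{5\ln L}\le L-\ln10^4.$$

So (5) holds, and Lemma 5.2 gives the claim about $b$.

Let $N$ be the size of the class. Before normalization, give each guard in the first group prior weight $2N/\delta$, and give every other hypothesis weight $1$. Only the guards in the second group and their shadows can have error above $\epsilon$.

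With more than $m-r$ examples, one of these is consistent with probability at most $g_2\gamma^{m-r+1}\le\delta/2$. With at most $m-r$ examples, (6) shows that some guard in the first group is consistent, except with probability $\exp(-0.01L^2)\le\delta/2$. The learner then selects from the first group, except with probability $\delta/2$. ■

Theorems 6.1 and 6.2 agree up to a constant factor for $10\ln^2L/L\le\epsilon\le1/(100\sqrt L)$. In this range the bounds are close to one, and it is the divergence form that measures how close. If the loss is measured instead by the ratio $b/\epsilon$, the two theorems place its worst case between the orders $L/\ln^2L$ and $L/\ln L$. We have not closed this last gap.

## 7. Discussion and Conclusion

A bound that is computed from the sample and valid for all distributions can predict actual generalization error. The bound (2) does so for every finite class and all but exponentially few targets, and its phase transitions are those of the learner. The prior plays two separate roles. Validity does not depend on the prior being right, and tightness depends only on the target not being exponentially atypical.

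For the remaining targets the obstruction lies in the sample itself. Every hypothesis may be good while the sample contains no high-confidence evidence that the selected one is. Confidence is an additive cost for typical targets and a multiplicative cost for the worst ones.

The results have limits. We do not give an efficient way to evaluate $F_k$. Exactness requires $\tau$ to match the noise rate, so it does not cover the minimizer of training error on noisy labels. The lower bounds need small $\delta$, and their constants are far from practical. They also concern the training sample alone, since extra unlabeled data would allow the selected hypothesis to be compared with a validated one [13]. The main open question is which fixed misspecified distributions admit an asymptotically exact bound.
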